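# A Sharp Test for the Judge Leniency Design with Many Weak Judges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be tested when each of $J$ randomly sampled judges hears $m\ge2$ cases, too few to rank the judges. Random assignment, exclusion, and monotonicity imply that a signed between-judge covariance matrix is *completely positive*. This restriction is sharp under many-weak-instrument asymptotics: against local alternatives with bounded densities, the power envelope of all valid tests is an explicit function of the distance to the completely positive cone. For a binary outcome, the restriction consists of six covariance signs. We give a test that controls asymptotic size uniformly over valid designs and over $m$. We also derive the envelope under average monotonicity, where deciding exact compatibility with the data is NP-hard.

## 1 Introduction

We derive the sharp testable implication of the judge leniency design when judges are many and individually uninformative. The design uses the random assignment of cases to decision makers as an instrument for their decisions. It requires that a judge affect outcomes only through the decision (exclusion), and that a stricter judge treat everyone whom a more lenient judge would treat (monotonicity).

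Coulibaly, Hsu, Mourifié, and Wan (2024, CHMW hereafter) characterize what these assumptions imply when propensity scores can be learned. Their restrictions compare judges ordered by strictness. When the differences between judges are smaller than the sampling error, that order is unknown, and adding judges does not reveal it. Inference on treatment effects in this situation is well studied (Mikusheva and Sun, 2022; Yap, 2024). As CHMW point out, that literature does not address whether the model is correct. We determine which violations remain detectable, and with what power.

Our first result concerns the covariance, across judges, of the probabilities of outcome–treatment cells, with untreated cells entering negatively. Two cases per judge identify this matrix. In a valid design it equals $BB'$ for an entrywise nonnegative $B$; that is, it is completely positive. Conversely, up to scale and closure, every completely positive matrix that respects the adding-up constraint arises from a valid design.

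Our main result shows that no other feature of the data helps in the many-weak-instrument limit. Suppose that judges are randomly sampled, have a common caseload, and are bounded local perturbations of one distribution. The best power of any level-$\alpha$ test then converges to
$$\Phi(\mu\Delta-z_{1-\alpha}).$$
Here $\mu$ measures how much the judges differ, and $\Delta$ is the distance from their normalized covariance to the completely positive cone. The outcome may be discrete or continuous, and the caseload may be fixed or grow at any rate. We construct a uniformly valid test that is consistent when $\Delta>0$ and the strength diverges. Directed at a given alternative, it comes arbitrarily close to the envelope.

When monotonicity is in doubt, researchers often invoke the average monotonicity condition of Frandsen, Lefgren, and Leslie (2023, FLL hereafter). Goldsmith-Pinkham, Hull, and Kolesár (2026, GHK hereafter) test it by checking that implied complier probabilities are nonnegative, and they expect this to detect only gross violations. We show that, in the same limit, no valid test detects any other violation. We also prove a finite-$J$ version. For equally weighted judges whose distributions are close enough, GHK's condition is sufficient up to a margin of order $1/J$.

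Tests of instrument validity go back to Balke and Pearl (1997), Heckman and Vytlacil (2005), and Kitagawa (2015). The closest recent work is Hounyo (2026), who bounds the power of valid tests with two judges and gives a pairwise test that tolerates incorrect rankings when caseloads diverge. Our bound is exact, concerns many judges, and allows $m=2$. Covariance signs across groups of defendants underlie the reverse-sample check of Bhuller et al. (2020). Our construction uses the known fact that comonotone variables can be almost uncorrelated (Embrechts, McNeil, and Straumann, 2002). Pagès (2012) discusses nonnegative factorizations for a different dependence property of Gaussian vectors. We are not aware of an earlier link between instrument validity and complete positivity.

Section 2 presents the model and the testable implication. Section 3 gives the test, Section 4 the power envelope, and Section 5 the results on average monotonicity. Section 6 concludes. Proofs are in the appendices.

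## 2 Model and Sharp Testable Implications

Let $D\in\{0,1\}$ be the treatment and let the outcome $Y$ take values in a Borel set $\mathcal Y\subseteq\mathbb R$. Write $X=(Y,D)$ and $\mathcal X=\mathcal Y\times\{0,1\}$. Judge $j$ has an unobserved type $Z_j$. A defendant has potential treatments $D_z$ and potential outcomes $Y_d(z)$. We observe $X_{ji}$ for judges $j\le J$ and cases $i\le m$, where $m\ge2$.

**Assumption 2.1 (Sampling and random assignment).** The types are i.i.d. The defendants' potential treatments and outcomes are i.i.d. and independent of the types.

**Assumption 2.2 (Exclusion).** $Y_d(z)=Y_d$ for all $d$ and $z$.

**Assumption 2.3 (Monotonicity).** For each pair $z,z'$, either $D_z\ge D_{z'}$ a.s. or $D_z\le D_{z'}$ a.s.

Let $P_z$ be the law of $X$ under a judge of type $z$. A *design* consists of the law of $Z$ and the family $\{P_z\}$. A *panel* $(P_1,\dots,P_J)$ lists the laws of the sampled judges. A design or panel is *valid* if potential outcomes satisfying these assumptions generate it.

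Put $s(y,d)=2d-1$ and $R_z(A)=\int_A s\,dP_z$. We start from CHMW's characterization, in the pairwise form also used by Hounyo (2026).

**Lemma 2.1.** *In a valid family, each difference $R_z-R_{z'}$ is a nonnegative or a nonpositive measure. A finite family with this property is valid.*

By a *partition* we mean a finite Borel partition $\Pi$ of $\mathcal X$ whose cells each lie in one treatment arm. We also write $s$ for the vector of signs of its cells. Define
$$\Sigma_\Pi(A,A')=\operatorname{Cov}\big(R_Z(A),R_Z(A')\big),\qquad A,A'\in\Pi .$$
This is the covariance of $s(X_{j1})1\{X_{j1}\in A\}$ and $s(X_{j2})1\{X_{j2}\in A'\}$, so it is identified without ranking anyone. Since probabilities sum to one, $\Sigma_\Pi s=0$.

To see what validity implies, draw two independent judges and let $b=(R_Z(A)-R_{Z'}(A))_{A\in\Pi}$. We do not know whether $b\ge0$ or $b\le0$, but $bb'$ is the same in both cases:
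$$\Sigma_\Pi=\tfrac12\,\mathbb E[bb']=\tfrac12\,\mathbb E\big[\,|b|\,|b|'\,\big].\tag{2.1}$$
A matrix is *completely positive* if it equals $BB'$ with $B$ entrywise nonnegative. These matrices form a closed convex cone. Its dual consists of the *copositive* matrices, those symmetric $H$ with $b'Hb\ge0$ for all $b\ge0$ (Berman and Shaked-Monderer, 2003).

To state the converse, fix a law $P$ on $\mathcal X$ with $p=P(D=1)\in(0,1)$. Call a function $g$ *balanced* if it is bounded and $\int sg\,dP=0$. A *shape* $h$ is a law for $Z$ together with a jointly measurable, uniformly bounded family of balanced functions $h_z$ satisfying $\mathbb E\,h_Z(x)=0$ for all $x$. For $0<\tau\le1/\|h\|_\infty$ it defines a design and a kernel,
$$dP_z=(1+\tau s h_z)\,dP,\qquad k_h(x,x')=\mathbb E[h_Z(x)h_Z(x')].\tag{2.2}$$
When $\mathcal Y$ is finite, every design with $0<p<1$ has this form. A shape is valid if its designs are valid for small $\tau$.

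For $k\in L^2(P\otimes P)$, let $k[\Pi]$ be the matrix with entries $\int_{A\times A'}k\,d(P\otimes P)$. Thus $\Sigma_\Pi=\tau^2k_h[\Pi]$. Define the closed convex cone
$$\mathcal C=\{k:\ k[\Pi]\text{ is completely positive and }k[\Pi]s=0\text{ for every }\Pi\}.$$
Call $k$ *strictly completely positive* if $k=\sum_{i=1}^Ng_i\otimes g_i$, where each $g_i$ is balanced and $\inf g_i>0$.

**Theorem 1 (Sharp characterization of the between-judge covariance).**

*(i) In a valid design, $\Sigma_\Pi$ is completely positive for every partition.*

*(ii) Every strictly completely positive kernel is the kernel of a valid shape with finitely many types. These kernels are dense in $\mathcal C$, and they include its relative interior when $\mathcal Y$ is finite. Hence $\mathcal C$ is the closure of the set of kernels of valid shapes.*

*(iii) Let $m=2$ and let $k_h$ be strictly completely positive. For all sufficiently small $\tau$, there is a valid design that generates the same distribution of the sample as (2.2), for every $J$.*

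The proof is in Appendix A.1. Near the boundary of $\mathcal C$, it uses rare judges who are far from the others relative to $\tau$. Assumptions 2.1–2.3 allow such judges. A prior bound on the tails of leniency could yield further restrictions.

**Proposition 1 (Form of the restriction).**

*(a) If $Y$ is binary and $\Pi$ consists of the four points of $\mathcal X$, then $\Sigma_\Pi$ is completely positive if and only if its six distinct off-diagonal entries are nonnegative.*

*(b) Suppose $\Pi$ has exactly two untreated cells $B,B'$. For any treated cells $A,A'$, complete positivity implies*
$$\Sigma_\Pi(A,A')\le\Sigma_\Pi(A,B)+\Sigma_\Pi(A',B').\tag{2.3}$$
*With three outcome values, (2.3) can fail although every entry is nonnegative.*

*(c) When the number of outcome values is part of the input, deciding whether $\Sigma_\Pi$ is completely positive is NP-hard.*

Part (a) says that judge-level cell probabilities must covary nonnegatively within a treatment arm and nonpositively across arms.

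**Remark 1.** By convexity, an average of within-court matrices is also completely positive. This holds even if the ranking of judges and the treatment effects vary across courts.

### 2.1 Connection to existing tests

The row sums of $\Sigma_\Pi$ are $2\operatorname{Cov}(R_Z(A),p_Z)$, where $p_z=P_z(D=1)$. Their nonnegativity is GHK's condition. Averaging the inequalities of CHMW's finite sample test over pairs of judges also gives row-sum conditions.

For a binary outcome, squaring and averaging FLL's slope bound gives $\operatorname{Var}(p_Z)\ge\operatorname{Var}(\mathbb E[Y|Z])$. The difference between the two sides is the sum of four of the six entries in Proposition 1(a).

The following example shows that even the signs of all entries do not suffice in general.

**Example 1.** Take treated cells $A_1,A_2,A_3$ and untreated cells $B_1,B_2$, in that order, and let
$$M=\begin{pmatrix}8&0&0&4&4\\0&3&1&4&0\\0&1&3&0&4\\4&4&0&8&0\\4&0&4&0&8\end{pmatrix}.$$
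Its quadratic form is
$$4(x_2+x_4)^2+4(x_1+x_4)^2+4(x_1+x_5)^2+4(x_3+x_5)^2-(x_2-x_3)^2 .$$
The last bracket is the alternating sum of the first four, so $M$ is positive semidefinite by the Cauchy–Schwarz inequality. Also $Ms=0$. A small multiple of $M$ is therefore the matrix $\Sigma_\Pi$ of some design. All entries are nonnegative, yet $M(A_2,A_3)=1>0=M(A_2,B_2)+M(A_3,B_1)$.

## 3 Testing Procedure

Fix partitions $\Pi_1,\Pi_2,\dots$, each refining the previous one, that together generate the Borel sets. List their distinct cells as $A_\ell$. If $\mathcal Y$ is finite, use the points of $\mathcal X$. Choose weights $\omega_\ell>0$ with $\sum_\ell\omega_\ell\le1$, and set
$$W(x)=\big(\sqrt{\omega_\ell}\,s(x)1\{x\in A_\ell\}\big)_\ell,\qquad W_{ji}=W(X_{ji}),\qquad\theta_j=\int W\,dP_j .$$
Bars denote averages, and matrices carry the Hilbert–Schmidt inner product. The covariance matrix of the panel is
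$$S_J=\frac1{J-1}\sum_j(\theta_j-\bar\theta)(\theta_j-\bar\theta)'=\frac1{J(J-1)}\sum_{j<l}(\theta_j-\theta_l)(\theta_j-\theta_l)' .$$
Call a symmetric matrix $H$ with $\|H\|\le1$ *admissible* if $\langle H,S_J\rangle\ge0$ for every valid panel of every size. By Lemma 2.1, every finitely supported copositive $H$ with $\|H\|\le1$ is admissible.

**Algorithm 3.1.**

1. Fix a constant $\eta>0$ and a nonempty set $\mathcal H$ of admissible matrices. Put $\psi(S)=\sup_{H\in\mathcal H}-\langle H,S\rangle$. For a binary outcome, use the six symmetric matrices with $1/\sqrt2$ in one off-diagonal pair of positions and zeros elsewhere.
2. Compute
$$\hat S=\frac1{Jm(m-1)}\sum_j\sum_{i\ne i'}W_{ji}W_{ji'}'-\frac1{J(J-1)}\sum_{j\ne l}\bar W_j\bar W_l' .$$
3. With $a_J=\sqrt{Jm(m-1)/2}$, compute $T=a_J\{\psi(\hat S)-J^{-1/4}\operatorname{tr}\hat S\}$.
4. Let $\hat V$ be the covariance of $W$ under the empirical law of all $Jm$ cases. Simulate $\hat G=\hat V^{1/2}(\Xi+\Xi')\hat V^{1/2}/2$, where $\Xi$ has i.i.d. standard normal entries. Let $\hat c$ be $\eta$ plus the $(1-\alpha)$-quantile of $\psi(\hat G)$ given the data.
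5. Reject if $T>\hat c$.

Step 2 is a standard leave-out variance component (see Kline, Saggio, and Sølvsten, 2020). The constant $\eta$ plays the same role as in Andrews and Shi (2013). The trace term is negligible when judges are weak. When they are not, it dominates the additional sampling noise, so no pretest of instrument strength is needed.

**Theorem 2 (Size and consistency).** *Let $\alpha\in(0,1/2)$.*

*(i) The test satisfies*
$$\limsup_{J\to\infty}\ \sup_{m\ge2}\ \sup_{\text{valid panels}}\ \mathbb P(T>\hat c\mid P_1,\dots,P_J)\le\alpha .$$

*(ii) Fix $P$ and a shape with $k_h\notin\mathcal C$. Let $\mathcal H$ contain all finitely supported copositive matrices of norm one, or the six matrices of Step 1 if $Y$ is binary. If $J\to\infty$ and $a_J\tau^2\to\infty$, the rejection probability under (2.2) tends to one.*

Part (i) requires no overlap, smoothness, or separation between judges. Part (ii) covers a fixed design with two cases per judge.

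## 4 Power Envelope and Illustration

Let $J\to\infty$, and let $m\ge2$ and $\tau$ vary so that
$$a_J\tau^2\to\mu\in[0,\infty).\tag{4.1}$$
If propensity scores vary across types, the first-stage concentration parameter is of order $Jm\tau^2$. Condition (4.1) keeps its ratio to $\sqrt J$ bounded, which is how Mikusheva and Sun (2022) define many weak instruments.

Let $\pi_J(h)$ be the supremum of power against (2.2) over all tests, possibly randomized, that reject with probability at most $\alpha$ for every valid panel. These tests may use the entire sample in any way.

**Theorem 3 (Exact power envelope).** *Fix $P$, a shape $h$, and $\alpha\in(0,1/2)$. Under (4.1),*
$$\pi_J(h)\to\Phi(\mu\Delta-z_{1-\alpha}),\qquad\Delta=\inf_{k\in\mathcal C}\|k_h-k\|_{L^2(P\otimes P)},$$
*where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The limit is unchanged if the level is required only unconditionally, under every valid design. If $\Delta>0$, Algorithm 3.1 with a suitable single matrix $H$ and small $\eta$ has limiting power arbitrarily close to this value.*

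Thus a violation with $k_h\in\mathcal C$ cannot be detected for any finite $\mu$. Against every other violation, some valid test has limiting power above $\alpha$ as soon as $\mu>0$. The best $H$ depends on the alternative, and we do not claim that one test attains the envelope everywhere.

**Example 2 (Direct effects of judges).** Let $Y$ be binary and $P$ uniform on the four cells. Let $Z=(U_1,U_2)$ have independent uniform components with mean zero and variance one. For $\beta\ge0$, put
$$h_Z=2U_1+2\beta U_2v,\qquad v(y,d)=(2d-1)(2y-1).$$
Then $p_Z=\frac12+\tau U_1$ and $\mathbb E[Y|Z]=\frac12+\tau\beta U_2$. Such data arise when treatment has no effect but judges shift the outcome directly. Two judges violate Lemma 2.1 whenever $\beta|U_2-U_2'|>|U_1-U_1'|$, so the design is invalid for every $\beta>0$.

The kernel is $k_h=4(1+\beta^2v\otimes v)$. For $\beta\le1$ it is nonnegative, and so lies in $\mathcal C$. For $\beta>1$ its positive part is $4(1+\beta^2)1\{v(x)=v(x')\}$, which lies in $\mathcal C$. Every element of $\mathcal C$ is nonnegative, so this positive part is the projection. Hence
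$$\Delta=2\sqrt2\,\max\{\beta^2-1,0\}.$$
These direct effects are detectable exactly when they vary more than leniency does. GHK's condition holds for every $\beta$. With $J=1000$, $m=20$, $\tau=0.03$, and $\alpha=0.05$, the limit formula gives power $0.05$, $0.40$, and $0.95$ at $\beta=1$, $1.5$, and $2$.

## 5 Salvaging the Model under Average Monotonicity

Consider a panel with assignment probabilities $\lambda_j>0$. Let $\bar P=\sum_j\lambda_jP_j$, suppose $\bar p=\bar P(D=1)\in(0,1)$, and put $w_j=\lambda_j(p_j-\bar p)$. FLL replace Assumption 2.3 by the following condition.

**Assumption 5.1 (Average monotonicity).** $\sum_jw_jD_j\ge0$ almost surely.

Call the panel *compatible* if it can be generated under random assignment, exclusion, and Assumption 5.1. Define
$$f_j=s\cdot\Big(\frac{dP_j}{d\bar P}-1\Big),\qquad c=\sum_jw_jf_j,\qquad p_*=\min\{\bar p,1-\bar p\}.$$
Up to normalization, $c$ is the density with respect to $\bar P$ of the complier outcome distributions implied by two-stage least squares.

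**Theorem 4 (Testable content of average monotonicity).**

*(i) A compatible panel has $c\ge0$ $\bar P$-almost everywhere.*

*(ii) Suppose $|f_j|\le\delta$ for all $j$, where $0<\delta\le p_*/4$. If $c\ge6\delta^2\max_j\lambda_j$ $\bar P$-almost everywhere, the panel is compatible.*

*(iii) Deciding compatibility is NP-hard, even for a binary outcome, equal weights, $|f_j|\le p_*/4$, and $c\ge0$.*

Part (i) is GHK's condition. Part (ii) is a converse, and it concerns the true laws, so it applies at any caseload. The natural scale of $c$ is $\delta^2$, and with equal weights the required margin is $6\delta^2/J$. By part (iii), the remaining gap cannot be closed by conditions checkable in polynomial time unless $\mathrm P=\mathrm{NP}$.

Let $\mathcal A$ be the cone of kernels for which every $k[\Pi]$ is positive semidefinite, annihilates $s$, and has nonnegative row sums. The kernel of a shape lies in $\mathcal A$ exactly when GHK's condition holds in the population.

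**Theorem 5 (Power envelope under average monotonicity).** *Under the conditions of Theorem 3, let $\pi_J^{A}(h)$ be the supremum of power over tests with level $\alpha$ for every panel that is compatible with $\lambda_j=1/J$. Then*
$$\pi_J^{A}(h)\to\Phi\Big(\mu\inf_{k\in\mathcal A}\|k_h-k\|_{L^2(P\otimes P)}-z_{1-\alpha}\Big).$$

The two envelopes sort designs into three classes. In $\mathcal C$, neither model can be refuted in the limit (4.1). In $\mathcal A\setminus\mathcal C$, only the original model can be. Outside $\mathcal A$, both can be.

## 6 Conclusion

With many weak judges, the testable content of the leniency design is complete positivity of a between-judge covariance, and the distance from that property determines the best possible power. Under average monotonicity, only the row sums are restricted. Our tests assume equal caseloads and conditionally independent cases within one assignment pool. When judges differ strongly, the restrictions remain necessary, but the data can contain more.

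## Appendix A. Proofs of Main Results

We use the following device throughout. Form $\Pi_q^\circ$ from $\Pi_q$ by merging each $P$-null cell with a non-null cell of the same arm. For a matrix $M$ indexed by $\Pi_q^\circ$, let $M^\sharp$ be the kernel equal to $M_{AA'}/(P(A)P(A'))$ on $A\times A'$. Then $k_q=(k[\Pi_q^\circ])^\sharp$ is a version of the conditional expectation of $k$ given $\Pi_q\times\Pi_q$. By martingale convergence, $k_q\to k$ in $L^2$.

If $M=BB'$ and $Ms=0$, then $B's=0$, and
$$M^\sharp=\sum_ig_i\otimes g_i,\qquad g_i=\sum_AB_{Ai}\frac{1_A}{P(A)},\tag{A.1}$$
with each $g_i$ balanced. If $B\ge0$, then $g_i\ge0$ and $M^\sharp\in\mathcal C$.

### A.1 Proof of Theorem 1

**Part (i)** follows from Lemma 2.1, identity (2.1), and the fact that the cone is closed and convex.

**Part (ii).** Let $k=\sum_{i\le N}g_i\otimes g_i$ be strictly completely positive. Let $U$ be uniform on $[0,1]$, fix $\varepsilon\in(0,1)$, and put
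$$\xi_i(U)=\frac{1\{U\le\varepsilon^i\}-\varepsilon^i}{\sqrt{\varepsilon^i(1-\varepsilon^i)}},\qquad i\le N .$$
Each $\xi_i$ is nonincreasing, with mean zero and variance one. Their covariance matrix $\Gamma$ satisfies
$$0\le\Gamma_{il}=\sqrt{\frac{\varepsilon^l(1-\varepsilon^i)}{\varepsilon^i(1-\varepsilon^l)}}\le\sqrt\varepsilon\qquad(i<l).$$
Hence $\Gamma^{-1/2}\to I$ as $\varepsilon\to0$. The $g_i$ are bounded above and away from zero, so for small $\varepsilon$ the balanced functions $\tilde g_l=\sum_i(\Gamma^{-1/2})_{li}g_i$ are nonnegative.

Set $\tilde h_U=\sum_l\xi_l(U)\tilde g_l$. This shape has $N+1$ types and is pointwise nonincreasing in $U$. Since $dR_u=(s+\tau\tilde h_u)\,dP$, it is valid by Lemma 2.1. Its kernel is $k$, because $\Gamma^{-1/2}\Gamma\Gamma^{-1/2}=I$.

For density, take $k\in\mathcal C$ and write $k_q$ as in (A.1) with $g_i\ge0$. The function
$$g_0(y,d)=\frac dp+\frac{1-d}{1-p}$$
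is balanced and at least one. Replacing each $g_i$ by $g_i+\varepsilon g_0$ gives strictly completely positive kernels that converge to $k_q$.

The strictly completely positive kernels form a convex subset of $\mathcal C$. In finite dimensions, a convex set contains the relative interior of its closure. Finally, kernels of valid shapes lie in $\mathcal C$ by part (i).

**Part (iii).** The two cases of a judge have density $1+\tau^2s(x)s(x')k_h(x,x')$ with respect to $P\otimes P$. Apply part (ii) and take $\tau\le1/\max\{\|h\|_\infty,\|\tilde h\|_\infty\}$. ∎

### A.2 Proof of Proposition 1

**(a)** A positive semidefinite, entrywise nonnegative matrix of order at most four is completely positive (Maxfield and Minc, 1962). The converse is immediate.

**(b)** Each column $b$ of a nonnegative factor of $\Sigma_\Pi$ has $s'b=0$. So $b_B+b_{B'}\ge\max\{b_A,b_{A'}\}$, and
$$b_Ab_B+b_{A'}b_{B'}\ge\min\{b_A,b_{A'}\}(b_B+b_{B'})\ge b_Ab_{A'} .$$
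Sum over columns. Example 1 proves the second claim.

**(c)** Deciding whether a rational symmetric matrix $M$ is completely positive is NP-hard (Dickinson and Gijben, 2014). We may assume $M$ is positive semidefinite, since this can be checked in polynomial time. Let $Q$ be the identity matrix with a row of ones appended, and regard the last index as the only untreated cell. Then $QMQ'$ is positive semidefinite and annihilates $s$, so a small multiple of it arises from a design. It is completely positive if and only if $M$ is. ∎

### A.3 Proof of Theorem 2

The variable $\psi(\hat G)$ dominates a centered normal variable and is at most $\|\hat G\|$, whose conditional second moment is at most one. Thus $\eta\le\hat c\le\alpha^{-1/2}+\eta$.

**Part (i).** Take any sequence of valid panels and caseloads, and put $t=m\operatorname{tr}S_J$. The map $\psi$ is sublinear and 1-Lipschitz, and $\psi(S_J)\le0$. Also $a_J/m\ge\sqrt J/2$. With $\Lambda=a_J(\hat S-S_J)$,
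$$T\le\psi(\Lambda)+J^{-1/4}|\operatorname{tr}\Lambda|-J^{1/4}t/2.\tag{A.2}$$
The vectors $\bar\theta$ lie in the compact set $\{|\theta_\ell|\le\sqrt{\omega_\ell}\text{ for all }\ell\}$. By passing to subsequences, it suffices to treat two cases.

First, suppose $t$ is bounded away from zero. By Lemma B.1, the first two terms in (A.2) are $O_p(\sqrt{1+t})$. Hence $T\to-\infty$ in probability.

Second, suppose $t\to0$ and $\bar\theta\to\theta$. Let $G_\theta$ be as in Lemma B.2, and let $c_\theta$ be the $(1-\alpha)$-quantile of $\psi(G_\theta)$. Quantiles are lower semicontinuous under weak convergence, so $\hat c\ge c_\theta+\eta/2$ with probability tending to one. By (A.2) and Lemmas B.1 and B.2,
$$\limsup\mathbb P(T>\hat c)\le\mathbb P\big(\psi(G_\theta)\ge c_\theta+\eta/4\big)\le\alpha .$$

**Part (ii).** The matrix $S_J/\tau^2$ is the sample covariance of bounded i.i.d. vectors. Its trace is bounded, and it converges in probability to the matrix $S$ with entries
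$$S_{\ell\ell'}=\sqrt{\omega_\ell\omega_{\ell'}}\int_{A_\ell\times A_{\ell'}}k_h\,d(P\otimes P).\tag{A.3}$$
By Lemma B.1, the norm and trace of $\hat S-S_J$ are $O_p(\sqrt{1+m\tau^2}/a_J)$. This is $o_p(\tau^2)$, because $a_J\tau^2\to\infty$ and $m/a_J\to0$. Hence $T/(a_J\tau^2)\to\psi(S)$ in probability.

Since $\mathcal C$ is closed, $(k_h)_q\notin\mathcal C$ for some $q$. By (A.1), $k_h[\Pi_q]$ is not completely positive, and so neither is the corresponding block of $S$. Duality, or Proposition 1(a) in the binary case, gives $\psi(S)>0$. Thus $T\to\infty$ in probability. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Let $k$ be strictly completely positive, and let $\tilde h$ be the valid shape from Theorem 1(ii). Under either definition of level, a test rejects with probability at most $\alpha$ under $\tilde h$. By Lemma B.3, the limit superior of its power is at most $\Phi(\mu\|k_h-k\|-z_{1-\alpha})$. Such kernels are dense in $\mathcal C$, so the infimum over $k$ gives the bound.

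**Attainment.** If $\Delta=0$, reject at random with probability $\alpha$. Suppose $\Delta>0$.

Let $\mathcal C_q\subseteq\mathcal C$ be the closed convex cone of kernels $M^\sharp$ with $M$ completely positive and $Ms=0$. Let $r$ be the residual from projecting $(k_h)_q$ onto $\mathcal C_q$. Then
$$\langle r,k\rangle\le0\ \ (k\in\mathcal C_q),\qquad\langle r,k_h\rangle=\|r\|^2,\qquad\|r\|\ge\Delta-\|k_h-(k_h)_q\|.\tag{A.4}$$
Take $q$ large enough that $r\ne0$. For $A_\ell,A_{\ell'}\in\Pi_q$, set
$$H_{\ell\ell'}=-\gamma\,r(A_\ell,A_{\ell'})/\sqrt{\omega_\ell\omega_{\ell'}},$$
where $r(A_\ell,A_{\ell'})$ is the value of $r$ on that rectangle. Set all other entries to zero, and choose $\gamma>0$ so that $\|H\|=1$.

For a valid panel, the sample covariance $M$ of the vectors $(R_j(A))_{A\in\Pi_q^\circ}$ is completely positive and annihilates $s$. So $\langle H,S_J\rangle=-\gamma\langle r,M^\sharp\rangle\ge0$, and $H$ is admissible.

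Now consider (2.2) under (4.1), and let $\theta=\int W\,dP$. For every realization of the types, $\|\theta_j-\theta\|\le\tau\|h\|_\infty$. Since $m\tau^2\to0$, Lemma B.2 applies. Moreover, $a_JS_J\to\mu S$ and $J^{-1/4}a_J\operatorname{tr}\hat S\to0$ in probability. By (A.3) and (A.4), $-\langle H,S\rangle=\gamma\|r\|^2$.

To compute the variance, note that $W(x)'HW(x')=-\gamma s(x)s(x')r(x,x')$. This function integrates to zero under $P$ in each argument, because $(k_h)_q$ and all elements of $\mathcal C_q$ are balanced in each argument. With $V=\operatorname{Cov}_P(W)$,
$$\operatorname{Var}\langle H,G_\theta\rangle=\operatorname{tr}(HVHV)=\gamma^2\|r\|^2 .$$
For $\mathcal H=\{H\}$ we obtain $T\Rightarrow N(\mu\gamma\|r\|^2,\gamma^2\|r\|^2)$ and $\hat c\to\gamma\|r\|z_{1-\alpha}+\eta$ in probability. The power converges to
$$\Phi\big(\mu\|r\|-z_{1-\alpha}-\eta/(\gamma\|r\|)\big).$$
If this test is run at a nominal level $\alpha'<\alpha$, Theorem 2(i) shows that it has level $\alpha$ for all large $J$. Let $\eta\downarrow0$, then $\alpha'\uparrow\alpha$, and then $q\to\infty$. ∎

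### A.5 Proof of Theorem 4

Write $\mathbf D=(D_1,\dots,D_J)$ and note that $\sum_jw_j=0$.

**Part (i).** For either $d$ and any Borel set $B$,
$$\int_{B\times\{d\}}c\,d\bar P=\mathbb E\big[(w'\mathbf D)1\{Y_d\in B\}\big]\ge0.\tag{A.5}$$

**Part (ii).** The hypothesis implies $w\ne0$. We first show that every point of the polytope
$$K=\{x\in[0,1]^J:\ w'x=\|w\|_\infty\}$$
is the mean of a binary random vector $\mathbf D$ with $w'\mathbf D\ge0$. A vertex of $K$ has at most one fractional coordinate. Rounding that coordinate in either direction changes $w'x$ by at most $\|w\|_\infty$. This proves the claim for vertices. A fixed triangulation extends it measurably to all of $K$.

Put $\bar p_1=\bar p$, $\bar p_0=1-\bar p$, and $\rho=6\delta$. Let $F_d$ be the law of $Y$ given $D=d$ under $\bar P$, and let $b^d(y)=\bar p_d\,(f_j(y,d))_j$. Then
$$P_j(dy,d)=\{\bar p_d+(2d-1)b_j^d(y)\}F_d(dy),\qquad\int b_j^d\,dF_d=p_j-\bar p .$$
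In particular $|p_j-\bar p|\le p_*\delta$, so the hypothesis on $c$ gives $w'b^d\ge\rho\|w\|_\infty$.

Let $D_j^*=1\{w_j>0\}$, and define
$$u_d=\frac{w'b^d-\rho\|w\|_\infty}{\|w\|_1/2},\qquad\tilde b_j^d=b_j^d-u_d\big(D_j^*-\tfrac12\big).$$
Then $0\le u_d\le2\bar p_d\delta$, $|\tilde b_j^d|\le2\bar p_d\delta$, and $w'\tilde b^d=\rho\|w\|_\infty$. The integrals $\int u_d\,dF_d$ and $e=\int\tilde b^d\,dF_d$ do not depend on $d$. Hence $|e_j|\le2p_*\delta\le\delta$, and the vector with coordinates
$$x_j(y_1,y_0)=\frac12+\frac{\tilde b_j^1(y_1)+\tilde b_j^0(y_0)-e_j}{\rho}$$
lies in $K$.

Build the population from four groups. Outcome measures include the mass of the group, and unspecified outcomes and couplings are arbitrary.

1. Defendants with $\mathbf D=\mathbf D^*$, for whom $Y_d$ has measure $u_dF_d$.
2. A group of mass $\rho$ in which $(Y_1,Y_0)$ has law $F_1\otimes F_0$, $\mathbb E[\mathbf D|Y_1,Y_0]=x(Y_1,Y_0)$, and $w'\mathbf D\ge0$.
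3. Always-takers, for whom $Y_1$ has measure $(\bar p_1-\rho/2-u_1/2)F_1$.
4. Never-takers, for whom $Y_0$ has measure $(\bar p_0-\rho/2-u_0/2)F_0$.

The last two densities are at least $\bar p_d-4\delta\ge0$, and the four masses sum to one. Every defendant has $w'\mathbf D\ge0$. Under judge $j$, the treated outcomes have $F_1$-density
$$u_1D_j^*+\big(\tfrac\rho2+\tilde b_j^1\big)+\big(\bar p_1-\tfrac\rho2-\tfrac{u_1}2\big)=\bar p_1+b_j^1,$$
and the untreated outcomes have $F_0$-density
$$u_0(1-D_j^*)+\big(\tfrac\rho2-\tilde b_j^0\big)+\big(\bar p_0-\tfrac\rho2-\tfrac{u_0}2\big)=\bar p_0-b_j^0 .$$
This reproduces every $P_j$, and hence also the weights $w$.

**Part (iii).** We reduce from the NP-complete problem Partition (Karp, 1972). Given positive integers $n_1,\dots,n_N$ with sum $2M$, it asks whether some subset sums to $M$. Let $J=N+2$, $\varepsilon=1/100$, and
$$v=(n_1/M,\dots,n_N/M,-1,-1),\qquad u=(0,\dots,0,1,-1).$$
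With cells written as $(y,d)$, set
$$P_j(1,1)=\tfrac14+\varepsilon u_j,\quad P_j(0,1)=\tfrac14+\varepsilon(v_j-u_j),\quad P_j(0,0)=P_j(1,0)=\tfrac14-\tfrac\varepsilon2v_j .$$
Then $\bar P$ is uniform, $w$ is a positive multiple of $v$, and $|f_j|\le8\varepsilon<1/8$. Since $v'u=0$, we have $c\ge0$ and $c(1,1)=0$.

Suppose the panel is compatible. By (A.5), $v'\mathbf D=0$ almost surely on $\{Y_1=1\}$. Since $P_{N+1}(1,1)>P_{N+2}(1,1)$, a positive mass of these defendants has $(D_{N+1},D_{N+2})=(1,0)$. For them, $\sum_{j\le N}n_jD_j=M$.

Conversely, suppose a subset $I$ sums to $M$.

- Assign $Y_1=1$ to the response vectors $(1_I,1,0)$ and $(1_{I^c},1,0)$, each of mass $\varepsilon$, and to always-takers of mass $1/4-\varepsilon$.
- Assign $Y_1=0$ to the vector $(1,\dots,1,0,1)$ of mass $2\varepsilon$, to the $j$th unit vector of mass $\varepsilon n_j/M$ for each $j\le N$, and to always-takers of mass $1/4-2\varepsilon$.

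Let the remaining defendants be never-takers, and let $Y_0$ be an independent fair coin. All these vectors have $v'\mathbf D\ge0$, and they reproduce the $P_j$. ∎

### A.6 Proof of Theorem 5

**Attainment.** The proof of Theorem 2(i) uses the null only through $\psi(S_J)\le0$. For a compatible panel, the sample covariance $M$ in Appendix A.4 is positive semidefinite and annihilates $s$. Its row sums are $\frac{2J}{J-1}\int_Ac\,d\bar P\ge0$. The attainment argument therefore applies with $\mathcal C_q$ replaced by the kernels $M^\sharp$ of matrices having these three properties. Those kernels form a closed convex subcone of $\mathcal A$.

**Upper bound.** Take $k\in\mathcal A$ and put $\tilde k=k_q+\varepsilon g_0\otimes g_0$. Such kernels approximate $k$, and $\int\tilde k(x,x')\,dP(x')\ge2\varepsilon$. By (A.1), $\tilde k=\sum_{i\le N}g_i\otimes g_i$ for balanced step functions $g_i$. The shape $\tilde h$ that is uniform on the functions $\pm\sqrt Ng_i$ has kernel $\tilde k$.

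Draw a panel from $\tilde h$, and let $\bar h$ be the average of the $\tilde h_{Z_j}$. Then
$$f_j=\frac{\tau(\tilde h_{Z_j}-\bar h)}{1+\tau s\bar h},\qquad p_j-\bar p=\frac\tau2\int(\tilde h_{Z_j}-\bar h)\,dP .$$
So we may take $\delta=O(\tau)$, which tends to zero. On each of the finitely many cells, $c/\tau^2$ converges in probability to $\frac12\int\tilde k(x,x')\,dP(x')\ge\varepsilon$. The margin in Theorem 4(ii) is $6\delta^2/J=o(\tau^2)$, so the panel is compatible with probability tending to one.

Every test under consideration thus rejects with probability at most $\alpha+o(1)$ under $\tilde h$. Apply Lemma B.3 and take the infimum over $\tilde k$. ∎

## Appendix B. Lemmas and Intermediate Results

**Proof of Lemma 2.1.** If $D_z\ge D_{z'}$, then
$$(R_z-R_{z'})(B\times\{d\})=\mathbb P(Y_d\in B,\ D_z>D_{z'})\ge0 .$$
Conversely, order a finite family so that $R_1\le\dots\le R_N$. Give always-takers the $Y_1$-measure $P_1(\cdot,1)$ and never-takers the $Y_0$-measure $P_N(\cdot,0)$. For $l\ge2$, give the defendants treated exactly by judges $l,\dots,N$ the $Y_d$-measures $(R_l-R_{l-1})(\cdot,d)$. Both have mass $p_l-p_{l-1}$. The resulting sums telescope to the $P_l$. ∎

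**Lemma B.1.** *For any panel, let $\Lambda=a_J(\hat S-S_J)$ and $t=m\operatorname{tr}S_J$. Then $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$, where*
$$\mathbb E\|\Lambda_1\|^2\le4t,\qquad\mathbb E\|\Lambda_2\|^2\le1,\qquad\mathbb E\|\Lambda_3\|^2\le1/(J-1).$$
*The same bounds hold for the second moments of the traces.*

**Proof.** Let $e_{ji}=W_{ji}-\theta_j$ and $x\odot y=(xy'+yx')/2$. The estimator $\hat S$ is unchanged when a constant vector is subtracted from every $W_{ji}$. Subtracting $\bar\theta$ and expanding gives
$$\Lambda_1=\frac{2a_J}{J-1}\sum_j(\theta_j-\bar\theta)\odot\bar e_j,\qquad\Lambda_2=\frac1{a_J}\sum_j\sum_{i<i'}e_{ji}\odot e_{ji'},\qquad\Lambda_3=-\frac{2a_J}{J(J-1)}\sum_{j<l}\bar e_j\odot\bar e_l .$$
Within each sum, the terms are centered and uncorrelated. Both $\|x\odot y\|$ and $|\operatorname{tr}(x\odot y)|$ are at most $\|x\|\|y\|$. The bounds follow from $\mathbb E\|e_{ji}\|^2\le1$ and $\mathbb E\|\bar e_j\|^2\le1/m$. ∎

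We will twice use the following fact. If the $X_i$ are i.i.d. and $\phi$ is bounded, symmetric, and centered in each argument, then
$$\mathbb E\Big[\tbinom m2^{-1/2}\sum_{i<i'}\phi(X_i,X_{i'})\Big]^4\le C\|\phi\|_\infty^4\tag{B.1}$$
for an absolute constant $C$. Indeed, a product of four terms has nonzero mean only if every index in it appears at least twice. There are $O(m^4)$ such products.

**Lemma B.2.** *Consider panels with $J\to\infty$, $t\to0$, and $\bar\theta\to\theta$. Then $\Lambda\Rightarrow G_\theta$ in Hilbert–Schmidt space, where $G_\theta$ is centered Gaussian with*
$$\operatorname{Cov}(G_{ab},G_{cd})=(V_{ac}V_{bd}+V_{ad}V_{bc})/2$$
*and $V$ is the entrywise limit of the covariance of $W$ under $J^{-1}\sum_jP_j$. The conditional law of $\hat G$ converges weakly, in probability, to the same limit.*

**Proof.** Any two cells are nested or disjoint. Each entry of the covariance of $W$ is therefore a fixed polynomial in two coordinates of its mean. Write this covariance as $V(\cdot)$, so that $V=V(\theta)$ and $\hat V=V(\bar W)$.

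By Lemma B.1, only $\Lambda_2$ matters. It is $J^{-1/2}$ times a sum of $J$ independent centered matrices. Their covariances have the displayed form with $V(\theta_j)$ in place of $V$. Since $J^{-1}\sum_j\|\theta_j-\theta\|^2\to0$, the average covariances converge. Bound (B.1) and Lyapunov's theorem give finite-dimensional convergence. Entry $(\ell,\ell')$ of $\Lambda_2$ has second moment at most $\omega_\ell\omega_{\ell'}$. These bounds are summable, which gives convergence in Hilbert–Schmidt space.

For $\hat G$, use $\bar W\to\theta$ in probability and the same entrywise bounds. ∎

**Lemma B.3.** *Assume (4.1), and let $h,\tilde h$ be shapes. Suppose a sequence of tests rejects with probability at most $\alpha+o(1)$ under $\tilde h$. Then its power under $h$ is at most $\Phi(\mu\|k_h-k_{\tilde h}\|-z_{1-\alpha})+o(1)$.*

**Proof.** Relative to $P^{\otimes m}$, the cases of one judge have density
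$$L_h=\mathbb E_Z\prod_{i=1}^m\{1+\tau s(X_i)h_Z(X_i)\}.$$
Expand the product over subsets of cases. The terms of order one vanish because $\mathbb E\,h_Z=0$. Each nonconstant term integrates to zero in each of its arguments, so distinct terms are orthogonal under $P^{\otimes m}$. Hence
$$L_h-1=\frac{a_J\tau^2}{\sqrt J}\chi_h+\varrho_h,\qquad\chi_h=\tbinom m2^{-1/2}\sum_{i<i'}s(X_i)s(X_{i'})k_h(X_i,X_{i'}).$$
The remainder is centered. Since $m\tau^2=O(J^{-1/2})$,
$$\mathbb E\varrho_h^2\le\sum_{n\ge3}\frac{(m\tau^2\|h\|_\infty^2)^n}{n!}=O(J^{-3/2}).$$
Also $\mathbb E[\chi_h\chi_{\tilde h}]=\langle k_h,k_{\tilde h}\rangle$, and (B.1) bounds the fourth moments uniformly in $m$.

Under $P^{\otimes Jm}$, it follows that $\max_j|L_{h,j}-1|\to0$ and $\sum_j(L_{h,j}-1)^2\to\mu^2\|k_h\|^2$ in probability. A Taylor expansion gives
$$\sum_j\log L_{h,j}=\frac\mu{\sqrt J}\sum_j\chi_{h,j}-\frac{\mu^2}2\|k_h\|^2+o_p(1).$$
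The same holds for $\tilde h$, and the two sums are jointly asymptotically normal by Lyapunov's theorem.

Put $\sigma=\mu\|k_h-k_{\tilde h}\|$. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the log likelihood ratio of $h$ to $\tilde h$ converges in law to $N(-\sigma^2/2,\sigma^2)$ under $\tilde h$ and to $N(\sigma^2/2,\sigma^2)$ under $h$. For $\sigma>0$, the Neyman–Pearson lemma gives the bound. For $\sigma=0$, the total variation distance between the two laws tends to zero. ∎
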